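\documentclass[oneside,reqno]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\disc}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\title{POISSON STATISTICS FOR THE PROJECTED SPECTRUM OF I.I.D. MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{Dissipative Spectral Form Factor} of a non-Hermitian matrix is the ordinary form factor of its eigenvalues projected onto a line. We determine the level statistics of this projected spectrum on the scale $1/N$ of its own spacing, far below the distance $N^{-1/2}$ between eigenvalues. We consider real or complex centered i.i.d. entries, possibly discrete, with all moments finite (and vanishing pseudo-variance in the complex case). Averaged over the reference point in any fixed interval, the statistics are Poisson; in particular, the unfolded spacings of a single matrix are asymptotically exponential. The only exceptional direction is the real axis for real matrices, where the levels are double, and we compute the crossover at angles of order $1/N$. For complex entries the moduli and the arguments of the eigenvalues are Poisson in the same sense. The proof resamples a small fraction of the entries, and uses recent results on eigenvector overlaps and hyperuniformity.
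\end{abstract}

\maketitle

\section{Introduction}

Open quantum systems have complex spectra, whose correlations are expected to follow random matrix theory for chaotic dynamics and Poisson statistics for integrable dynamics \cite{GHS}. A widely used test of this dichotomy is the \emph{Dissipative Spectral Form Factor} (DSFF) of Li, Prosen, and Chan \cite{LPC}; see also \cite{ABO, GSV}. For an $N\times N$ matrix $X$ with eigenvalues $\sigma_1,\dots,\sigma_N$ and a complex time $\tau=|\tau|e^{i\theta}$, it reads
\begin{equation}\label{eq:dsff}
\mathbf{DSFF}(\tau)=\frac1{N^2}\sum_{j,k=1}^N e^{i|\tau|(p_j-p_k)},\qquad\quad p_j:=\Re\big(e^{-i\theta}\sigma_j\big).
\end{equation}
Along a ray, as Cipolloni and Grometto point out in \cite{CG}, the DSFF is therefore the Hermitian spectral form factor of the real numbers $p_j$. We call them the \emph{projected spectrum}; for $\theta=0$ they are the growth and decay rates of $e^{tX}$. The form factor of a real spectrum is usually studied side by side with its level spacings. What are the level spacings of the projected spectrum of a matrix with independent entries, and do they depend on the entry distribution?

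We first recall the Hermitian situation. The eigenvalues of a Wigner matrix are $1/N$ apart, the Heisenberg time is of order $N$, and the statistics on this scale are universal (see \cite{EY}). The comparison of different entry distributions relies on the fact that one entry moves an eigenvalue by about $N^{-3/2}$, which is much less than the spacing.

In the non-Hermitian case there are two spacings. The eigenvalues of an i.i.d. matrix are $N^{-1/2}$ apart, so the Heisenberg time of the DSFF is $\sqrt N$. Their projections, which have the semicircular density
\begin{equation}\label{eq:sc}
\rho(u):=\frac2\pi\sqrt{1-u^2},
\end{equation}
are only $1/N$ apart. For general entries the known results concern the first scale or larger ones. The DSFF was studied in \cite{CG} for $|\tau|\ll N^{2/7}$, by means of the central limit theorems \cite{CESc, CESr}. Local statistics on the scale $N^{-1/2}$ are universal \cite{TV15, MO, DY, Osman}. The number of eigenvalues in a fixed bulk domain has variance $o(N)$ \cite{CEK}, and in fact obeys a perimeter law \cite{CEK2}. For complex entries the few largest real parts, which are about $(N\log N)^{-1/2}$ apart, form a Poisson process \cite{CEXext}. On the scale $1/N$ we only know of results for Gaussian entries. Bothner and Little \cite{BL} obtained Poisson spacings for the real parts of the bulk eigenvalues of the complex Ginibre ensemble, and Kostlan \cite{Kostlan} showed that the moduli in this ensemble are independent. Both proofs use exact formulas. Moment comparison does not extend them, because one entry moves a non-Hermitian eigenvalue by about $1/N$, which is the full spacing of the projected spectrum. For discrete entries one even has to exclude that the levels prefer a lattice of this mesh.

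In this work we answer the question for the ensembles considered in \cite{CG}, with real or complex entries and no regularity of their distribution (see Assumption~\ref{ass} below). Ordering the $p_j$ increasingly, we prove that for any interval $I\subset(-1,1)$ and $\omega>0$
\begin{equation}\label{eq:intro}
\frac1N\#\big\{j:\ p_j\in I,\ N(p_{j+1}-p_j)>\omega\big\}\longrightarrow\int_I\rho(u)e^{-\omega\rho(u)}\,du
\end{equation}
in probability, for every fixed direction except the real one for real matrices. Thus the projected spectrum of a random matrix has the spacings of an \emph{integrable} system. More generally, Theorem~\ref{thm} gives the whole limiting point process, averaged over the reference point, for the image of the spectrum under a smooth real function without critical points. For real matrices we also find how the spacings change as $\theta\to0$ (Corollary~\ref{cor:real}).

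The proof makes use of the instability that defeats moment comparison. Resampling $n\ll N$ entries preserves the law of $X$ and shifts each eigenvalue by about $\sqrt n/N$. We show that the shifts of distant eigenvalues are asymptotically independent down to the resolution $1/N$. That independent shifts produce a Poisson process is a classical principle \cite{Dobrushin}. Independent diffusion of Ginibre eigenvalues was predicted by Bourgade and Dubach \cite{BD}, and the resampling of entries was studied for Wigner matrices in \cite{BLZ}. Three further ingredients are needed. An iteration over $n$ carries the regularity of the projected density from the scale $N^{-1/2}$ to nearly $1/N$. Lattice effects are excluded by showing that eigenvectors have no arithmetic structure, in the spirit of \cite{RV, LO}. Finally, the identity $(\Pi-\Pi')^2=\Pi+\Pi'$ for two spectral projections prevents neighboring eigenvalues from moving together.

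\subsection{Notation and Conventions}
We write $\disc$ for the open unit disk, and set $\disc_*:=\disc$ for complex matrices and $\disc_*:=\disc\setminus\R$ for real ones. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$, and $|Y|:=(Y^*Y)^{1/2}$. We write $A\lesssim B$ if $|A|\le CB$, where $C$ may depend on all fixed data but not on $N$. An event has \emph{very high probability} if its complement has probability $O(N^{-D})$ for every $D$. The standard Gaussian density on $\R$ is denoted by $\phi$.

\section{Main Results}

We work with the following ensembles.

\begin{assumption}\label{ass}
The $N\times N$ matrix $X$ has entries $X_{ab}=N^{-1/2}x_{ab}$, where the $x_{ab}$ are independent copies of a real or complex random variable $\chi$ that does not depend on $N$. We have $\E\chi=0$, $\E|\chi|^2=1$, and all moments of $\chi$ are finite. In the complex case we also require $\E\chi^2=0$.
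\end{assumption}

Let $U\subset\disc_*$ be open, and let $g:U\to\R$ be smooth with $\nabla g\neq0$ everywhere. For $u\in\R$, let $\nu_u$ be the arclength measure on the curve $\{g=u\}$, weighted by $1/(\pi|\nabla g|)$. By the coarea formula, $\int\nu_u\,du$ is the circular law on $U$. We magnify the values of $g$ around $u$ and keep the position of the eigenvalue as a mark:
\[
\Xi_u(h):=\sum_{j:\,\sigma_j\in U}h\big(N(g(\sigma_j)-u),\,\sigma_j\big),\qquad\quad h:\R\times U\to\R.
\]

\begin{theorem}\label{thm}
Let $X$ satisfy Assumption~\ref{ass}, and let $U,g$ be as above. In the real case assume that $g(z)\ne g(\bar z)$ whenever both $z$ and $\bar z$ lie in $U$. Then for every bounded interval $I$ and every continuous, compactly supported $h:\R\times U\to[0,\infty)$ we have, in probability,
\begin{equation}\label{eq:main}
\int_I e^{-\Xi_u(h)}\,du\longrightarrow\int_I\exp\left(-\iint\big(1-e^{-h(v,z)}\big)\,dv\,d\nu_u(z)\right)du.
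\end{equation}
\end{theorem}

The integrand on the right is the Laplace functional of the Poisson process with intensity $dv\otimes\nu_u$. Hence a \emph{single} matrix, viewed from a uniformly chosen $u\in I$, displays this process. The limit does not depend on the entry distribution. The condition in the real case only excludes that a conjugate pair gives the same level twice.

Next, we state the consequence for level spacings. For levels $p_1\le\dots\le p_N$, let $G_N(I,\omega)$ be the left-hand side of \eqref{eq:intro}.

\begin{corollary}\label{cor}
Let $X$ satisfy Assumption~\ref{ass} and fix $\theta\in\R$, with $\sin\theta\ne0$ in the real case. Then the projected spectrum satisfies \eqref{eq:intro} in probability, for every interval $I\subset(-1,1)$ and every $\omega>0$. In the complex case \eqref{eq:intro} also holds for the moduli $|\sigma_j|$, with $\rho(u)=2u$ on $(0,1)$, and for the arguments of the $\sigma_j$, with $\rho(u)=1/(2\pi)$ on $(0,2\pi)$.
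\end{corollary}

For real matrices and $\theta=0$ all non-real eigenvalues project in pairs. The pairs open up when the angle is of order $1/N$.

\begin{corollary}\label{cor:real}
Let $X$ be real and satisfy Assumption~\ref{ass}. Fix $s\in\R$ and let $\theta=s/N$. Then for every interval $I\subset(-1,1)$ and every $\omega>0$ we have, in probability,
\begin{equation}\label{eq:cross}
G_N(I,\omega)\longrightarrow\int_I\partial_\omega\mathcal V(\omega,u)\,e^{-\mathcal V(\omega,u)}\,du,\qquad
\mathcal V(\omega,u):=\frac1\pi\int_0^{\sqrt{1-u^2}}\big(\omega+\min\{\omega,2|s|y\}\big)\,dy.
\end{equation}
\end{corollary}

For $s=0$ we have $\mathcal V=\omega\rho(u)/2$, so half of the spacings vanish and the others are exponential with twice the mean. As $s\to\infty$ we recover \eqref{eq:intro}.

\begin{remark}
The process behind \eqref{eq:cross} consists of pairs $v\pm sy$, with $(v,y)$ Poisson. At unit frequency, which corresponds to $\tau\approx N+is$, such a pair has form factor $1+\cos(2sy)$ per level. The average of this over the disk is $1+J_1(2s)/s$, with $J_1$ the Bessel function. The same factor relates the real and the complex ramp in \cite{CG}, for $\tau=t+is$ with $t\gg1$ and $s$ fixed.
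\end{remark}

We close this section with two limitations. The average over $u$ is used in the proof, and we do not obtain the limit at a fixed $u$. Also, \eqref{eq:main} is insensitive to $o(N)$ eigenvalues, so it does not by itself give the asymptotics of \eqref{eq:dsff}.

\section{Statistics of the projected spectrum: Proof of Theorem~\ref{thm}}

Let $K\subset U$ be a finite union of closed disks, large enough to carry the test functions under consideration, and let $K'\subset U$ be a compact neighborhood of $K$. We fix $\kappa:=10^{-3}$ and use a small parameter $\xi>0$. We write $A\lessapprox B$, or $A=\wO(B)$, if $|A|\le N^{C\xi}B$ for large $N$, with an absolute constant $C$. Each statement below is meant for $\xi$ small enough in terms of $\kappa$ and the exponents appearing in it.

Set $R(z):=(X-z)^{-1}$. For a simple eigenvalue $\sigma_j$, let $r_j,l_j$ be unit vectors with $Xr_j=\sigma_jr_j$ and $l_j^*X=\sigma_jl_j^*$, and let $\Pi_j:=r_jl_j^*/\langle l_j,r_j\rangle$ be the spectral projection. Besides the circular law and standard norm bounds, we use the following results, which hold in both symmetry classes.

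\begin{fact}\label{fact:1}
With very high probability:
\begin{enumerate}
\item[(i)] $\|X\|\le3$, $\max_{a,b}|x_{ab}|\le N^\xi$, and the centered matrices $(|x_{ab}|^2-1)_{a,b}$ and $(x_{ab}^2-\E\chi^2)_{a,b}$ have norm $O(\sqrt N)$.
\item[(ii)] For all $z\in K'$, $\eta\ge N^{-1+\xi}$, and $Y\in\{X-z,(X-z)^*\}$, the diagonal entries of $\eta(|Y|^2+\eta^2)^{-1}$ are $O(1)$ \cite[Theorem 5.2]{AEK}.
\item[(iii)] All simple eigenvalues in $K$ or in its complex conjugate satisfy $\|\Pi_j\|\ge N^{1/2-\xi}$ \cite[Theorem 2.4]{CEHS} and, by \cite{CEX},
\[
|\langle r_i,r_j\rangle|+|\langle l_i,l_j\rangle|\le N^{-1/2+\xi}\,|\sigma_i-\sigma_j|^{-1}.
\]
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:2}
\leavevmode
\begin{enumerate}
\item[(i)] For every $D$ there is $B$ such that $\Prob(\|R(z)\|\ge N^B)\lesssim N^{-D}$, uniformly in $z\in K'$ \cite[Theorem 2.1]{TV08}.
\item[(ii)] There is $c_0>0$ such that, for smooth $f$ supported in a fixed compact subset of $\disc_*$,
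\[
\Big|\E\sum_jf(\sigma_j)-\frac N\pi\int f\,d^2z\Big|\lesssim\|f\|_\infty+N^{-c_0}\|\Delta f\|_\infty .
\]
This follows from the expansions of the mean in \cite[Theorem 2.2]{CESc} and \cite[Theorem 2.2]{CESr}, with the error term $O(N^{-c}\|\Delta f\|_2)$ stated in \cite[Section 3]{CG}. See also \cite[Proposition 3.1]{CEK}.
\item[(iii)] For fixed $z\in\disc_*$, the two-point correlation measure of the points $\sqrt N(\sigma_j-z)$ converges vaguely to that of the infinite Ginibre process, which has a bounded density \cite[Theorem 2.2]{MO}, \cite[Theorem 1]{DY}.
\item[(iv)] Suppose that $\chi$, now allowed to depend on $N$ with uniformly bounded moments, has a density bounded by a power of $N$. Then, with very high probability, every disk of radius $3N^{-1/2+\kappa}$ centered in $K'$ contains at most $N^{3\kappa}$ eigenvalues \cite{AEK}. Moreover, by \cite[Theorems 2.4 and 2.6]{CEK},
\[
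\Var\big[\#\{j:\sigma_j\in\Omega\}\big]\lesssim N^{1-1/110},
\]
uniformly over simply connected $C^2$ domains $\Omega$ in a fixed compact subset of $\disc_*$, with diameter of order one and uniformly bounded boundary curvature.
\end{enumerate}
\end{fact}

We first single out the eigenvalues that can be followed under a perturbation.

\begin{definition}
Let $\varrho:=N^{-1/2-\xi}$. An index $j$ with $\sigma_j\in K$ is \emph{regular} if the event of Fact~\ref{fact:1} holds, $\sigma_j$ is simple, no other eigenvalue lies within distance $4\varrho$ of it, and $\|R(z)\|\le N^{1+8\xi}$ on the circle $|z-\sigma_j|=2\varrho$. Two regular indices are \emph{close} if $|\sigma_i-\sigma_j|\le N^{-1/2+\kappa}$ or, in the real case, $|\sigma_i-\bar\sigma_j|\le N^{-1/2+\kappa}$. A tuple of regular indices is \emph{separated} if no two of its members are close.
\end{definition}

The proofs of all lemmas are given after those of Theorem~\ref{thm} and Corollary~\ref{cor}.

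\begin{lemma}\label{lem:reg}
The expected number of non-regular indices $j$ with $\sigma_j\in K$ is $o(N)$.
\end{lemma}

\begin{lemma}\label{lem:pert}
Let $j$ be regular. Then $\|\Pi_j\|\lessapprox\sqrt N$ and $\|r_j\|_\infty+\|l_j\|_\infty\lessapprox N^{-1/2}$. Furthermore, there are positive definite matrices $A_j,B_j$ with diagonal entries $\wO(1)$, and a quadratic form $Q_j$ in the entries of a matrix with coefficients $\wO(N^{-1/2})$, all depending only on $X$, such that the following holds. If $\varepsilon_j:=\|B_j^{1/2}EA_j^{1/2}\|_\HS\le1/8$, then $X+E$ has exactly one eigenvalue within distance $\varrho$ of $\sigma_j$, and it equals
\[
\sigma_j+\Tr\Pi_jE+Q_j(E)+O(\varrho\varepsilon_j^3),\qquad\text{where}\quad Q_j(E)=O(\varrho\varepsilon_j^2).
\]
\end{lemma}

We apply Lemma~\ref{lem:pert} to two perturbations. In both cases distinct indices yield distinct eigenvalues. By Lemma~\ref{lem:reg} and the circular law, these account for all but $o(N)$ eigenvalues of the perturbed matrix in $K$, in expectation.

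The first perturbation is $\widetilde X:=(1+N^{-20})^{-1/2}(X+N^{-10}X_{\mathrm{Gin}})$, with $X_{\mathrm{Gin}}$ an independent Ginibre matrix of the same symmetry class. Fact~\ref{fact:2}(iv) applies to $\widetilde X$, and with very high probability every regular eigenvalue moves by at most $N^{-2}$. In particular, with very high probability,
\begin{equation}\label{eq:crowd}
\text{every disk of radius $2N^{-1/2+\kappa}$ contains at most $N^{3\kappa}$ regular eigenvalues of $X$.}
\end{equation}

The second perturbation is the resampling. Fix $\alpha\in[1/20,1)$ and set $n:=N^\alpha$, $q:=n/N^2$. Let $X'$ be obtained from $X$ by replacing each entry, independently with probability $q$, by an independent copy. Then $X'$ has the law of $X$. We write $\Prob',\E',\Var'$ when conditioning on $X$, and define $E$ and $e_{ab}$ by
\[
X'=(1-q)(X+E),\qquad E_{ab}=N^{-1/2}e_{ab}.
\]
Given $X$, the $e_{ab}$ are independent and centered. On the event of Fact~\ref{fact:1}, a direct computation gives
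\begin{equation}\label{eq:mom}
\E'|e_{ab}|^2=q(1+|x_{ab}|^2)+\wO(q^2),\qquad \E'e_{ab}^2=q(\E\chi^2+x_{ab}^2)+\wO(q^2),
\end{equation}
and $\E'|e_{ab}|^k\lessapprox q$ for $k=2,3,4$. Hence
\[
\E'\varepsilon_j^2=\sum_{a,b}\E'|E_{ab}|^2(B_j)_{aa}(A_j)_{bb}\lessapprox n/N .
\]
By Markov's inequality, $\varepsilon_j^2\lessapprox n/N$ for all regular $j$ outside a set of expected size $o(N)$. We call the indices outside this exceptional set \emph{matched}.

For a matched index, $X'$ has an eigenvalue $\sigma_j'$ with $|\sigma_j'-\sigma_j|\le2\varrho$. Put $\gamma_j:=2\partial_zg(\sigma_j)$. Since $Nq$ and $N\varrho^2$ tend to zero, Lemma~\ref{lem:pert} and a Taylor expansion of $g$ give
\begin{align}
Ng(\sigma_j')&=Ng(\sigma_j)+L_j+N\Re[\gamma_jQ_j(E)]+\wO(n^{3/2}/N)+o(1)\label{eq:second}\\
&=Ng(\sigma_j)+L_j+\wO(n/\sqrt N)+o(1).\label{eq:first}
\end{align}
Here, for every regular $j$,
\begin{equation}\label{eq:L}
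L_j:=\Re\sum_{a,b}M^j_{ab}e_{ab},\qquad M^j_{ab}:=\sqrt N\gamma_j(\Pi_j)_{ba}=c_jN\,\overline{l_j(a)}\,r_j(b),\qquad c_j:=\frac{\gamma_j}{\sqrt N\langle l_j,r_j\rangle}.
\end{equation}
By Fact~\ref{fact:1}(iii) and Lemma~\ref{lem:pert} we have $1\lessapprox|c_j|\lessapprox1$ and $M^j_{ab}\lessapprox1$. We set $w_j:=\sqrt n\,|c_j|$. The next lemma says that the shifts $L_j$ behave as independent Gaussians of width $w_j$, even on intervals of length one.

\begin{lemma}\label{lem:llt}
We have $\Var'L_j=(1+o(1))w_j^2$, uniformly over regular $j$. Fix $k\in\mathbf N$ and $\epsilon>0$. On an event of probability $1-o(1)$ that depends only on $X$,
\begin{equation}\label{eq:llt}
\Prob'\big(L_{j_i}\in J_i\text{ for all }i\le k\big)=\prod_{i=1}^k\frac{|J_i|}{w_{j_i}}\cdot\Big[\prod_{i=1}^k\phi\Big(\frac{v_i}{w_{j_i}}\Big)+o(1)\Big],
\end{equation}
uniformly over separated tuples $(j_1,\dots,j_k)$, intervals $J_i$ with $\epsilon\le|J_i|\le w_{j_i}/\log N$, and points $v_i\in J_i$.
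\end{lemma}

For a weight $f\in C_c(U)$ supported in $K$ and an exponent $\beta\in(0,1/2)$, we compare three densities in the variable $u$:
\begin{gather*}
F_\beta^f(u):=N^{-\beta}\sum_jf(\sigma_j)\,\one\big(0\le N(g(\sigma_j)-u)<N^\beta\big),\qquad\quad\rho^f(u):=\int f\,d\nu_u,\\
\lambda^f(u):=\sum_{j\text{ regular}}\frac{f(\sigma_j)}{w_j}\,\phi\Big(\frac{N(u-g(\sigma_j))}{w_j}\Big).
\end{gather*}
We call $\beta$ \emph{flat} if $\E\|F^f_\beta-\rho^f\|_{L^1(\R)}\to0$ for all $f\in C_c(U)$.

\begin{lemma}\label{lem:start}
The exponent $\beta=1/2-\epsilon_0$ is flat, where $\epsilon_0:=\min\{c_0/8,1/500\}$.
\end{lemma}

\begin{lemma}\label{lem:lln}
Let $\max\{4\kappa,\alpha-1/2\}<\beta<\alpha/2$, and let $F'^f_\beta$ denote $F^f_\beta$ computed for $X'$. Then $\E\|F'^f_\beta-\lambda^f\|_{L^1(\R)}\to0$.
\end{lemma}

Lemma~\ref{lem:llt} does not cover neighboring eigenvalues, so we need to know that these rarely give neighboring levels. We call $i\ne j$ \emph{twins} if
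\[
|\sigma_i-\sigma_j|\le N^{-1/2+\kappa}\qquad\text{and}\qquad N|g(\sigma_i)-g(\sigma_j)|\le N^{1/30}.
\]

\begin{lemma}\label{lem:twin}
Let $\mathcal J$ be a largest subset of $\{j:\sigma_j\in K\}$ without twins, chosen as a function of $X$. Then the expected number of $j\notin\mathcal J$ with $\sigma_j\in K$ is $o(N)$.
\end{lemma}

We will use two simple reductions. First, one eigenvalue contributes $O(1/N)$ to the $L^1(du)$ norm of each of $F^f_\beta(u)$, $\lambda^f(u)$, and $\Xi_u(h)$. We may therefore ignore sets of indices of expected size $o(N)$, as well as events of probability $o(1)$. Second, for a large constant $T$ define
\begin{equation}\label{eq:active}
\mathcal A(u):=\{j\text{ regular}:N|g(\sigma_j)-u|\le Tw_j\},\qquad\bar\lambda(u):=\sum_{j\in\mathcal A(u)}\frac1{w_j},\qquad\text{so that}\quad\int\bar\lambda\,du\le2T.
\end{equation}
If $j\notin\mathcal A(u)$ and the shifted level $Ng(\sigma_j)+L_j$ is within $o(w_j)$ of $Nu$, then $|L_j|\ge Tw_j/2$. This has conditional probability $O(T^{-2})$ by Chebyshev's inequality. Thus, in sums over the shifted levels near $Nu$, and also in $\lambda^f(u)$, the restriction to $j\in\mathcal A(u)$ costs $O(T^{-2})$ in expected $L^1(du)$ norm.

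\begin{proof}[Proof of Theorem~\ref{thm}]
The function $\lambda^f$ does not depend on $\beta$, and $X'$ has the law of $X$. By Lemma~\ref{lem:lln}, for each $\alpha$ either all or none of the exponents in the open interval $(\max\{4\kappa,\alpha-1/2\},\alpha/2)$ are flat. As $\alpha$ ranges over $[1/20,1)$, these intervals cover the connected set $(4\kappa,1/2)$. By Lemma~\ref{lem:start}, every exponent in this set is flat. From now on let $\alpha=1/20$. Lemma~\ref{lem:lln} with $\beta=1/50$ then gives
\begin{equation}\label{eq:lambda}
\E\|\lambda^f-\rho^f\|_{L^1(\R)}\to0.
\end{equation}

Put $\psi:=1-e^{-h}$ and $f(z):=\int\psi(v,z)\,dv$, so that the right-hand side of \eqref{eq:main} is $\int_Ie^{-\rho^f(u)}du$. Let $\Xi'_u$ be $\Xi_u$ computed for $X'$, and let $u_1,u_2$ be independent and uniform in $I$. By the second moment method it suffices to show, for $m=1,2$, that
\begin{equation}\label{eq:goal}
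\E\exp\Big(-\sum_{i\le m}\Xi'_{u_i}(h)\Big)\longrightarrow\E\exp\Big(-\sum_{i\le m}\rho^f(u_i)\Big).
\end{equation}
The error in \eqref{eq:first} is now $o(1)$. By the uniform continuity of $h$, Lemma~\ref{lem:twin}, and the two reductions, we may replace $\Xi'_u(h)$ by
\[
\sum_{j\in\mathcal A(u)\cap\mathcal J}h\big(N(g(\sigma_j)-u)+L_j,\sigma_j\big),
\]
at a cost of $o(1)+O(T^{-2})$ in \eqref{eq:goal}.

We claim that with probability $1-o(1)$ the sets $\mathcal A(u_i)\cap\mathcal J$ are disjoint and their union is separated. Since $w_j\lessapprox N^{1/40}$, two distinct members of the same set satisfy $N|g(\sigma_j)-g(\sigma_k)|\le N^{1/30}$. They are not twins, so $|\sigma_j-\sigma_k|>N^{-1/2+\kappa}$. In the real case $|\sigma_j-\bar\sigma_k|\gtrsim1$ as well, because $|z-\bar z'|+|g(z)-g(z')|$ is continuous and positive on $K\times K$. Next, by \eqref{eq:crowd} there are at most $2N^{1+3\kappa}$ close pairs $(j,k)$, including those with $j=k$. Each of them lies in $\mathcal A(u_1)\times\mathcal A(u_2)$ with probability $\wO(N^{-2+1/20})$. This proves the claim.

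For $j\in\mathcal A(u_i)\cap\mathcal J$ put $y_j:=\psi(N(g(\sigma_j)-u_i)+L_j,\sigma_j)\in[0,1]$. We have to compute the expectation of $\prod_j(1-y_j)$. If $\mathsf e_k$ is the $k$-th elementary symmetric polynomial of the $y_j$, the Bonferroni inequalities give
\begin{equation}\label{eq:bonf}
\Big|\prod_j(1-y_j)-\sum_{k<k_0}(-1)^k\mathsf e_k\Big|\le\mathsf e_{k_0}.
\end{equation}
Condition on $X$ and the $u_i$, and suppose that $\sum_i\bar\lambda(u_i)\le C_1$. By \eqref{eq:active} this fails with probability $O(T/C_1)$. We apply \eqref{eq:llt}, after approximating $\psi(\cdot,\sigma_j)$ uniformly by step functions, and obtain for each fixed $k$
\[
\E'\mathsf e_k=\frac{\Lambda^k}{k!}+o(1),\qquad\quad\Lambda:=\sum_{i\le m}\ \sum_{j\in\mathcal A(u_i)\cap\mathcal J}\frac{f(\sigma_j)}{w_j}\,\phi\Big(\frac{N(u_i-g(\sigma_j))}{w_j}\Big)\lesssim C_1 .
\]
Here we used that the errors in \eqref{eq:llt} add up to $o(1)C_1^k$, and that the terms of $\Lambda^k$ with a repeated index add up to $O(C_1^{k-1}/\min_jw_j)=o(1)$. Letting $k_0\to\infty$ in \eqref{eq:bonf} we get $\E'\prod_j(1-y_j)=e^{-\Lambda}+o(1)$. Finally, \eqref{eq:lambda} and the two reductions give $\E|\Lambda-\sum_i\rho^f(u_i)|\le o(1)+O(T^{-2})$. Sending $N$, then $C_1$, and then $T$ to infinity proves \eqref{eq:goal}.
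\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the projected spectrum take $U=\disc_*$ and $g(z)=\Re(e^{-i\theta}z)$. Then $g(z)-g(\bar z)=2\Im z\sin\theta$, so Theorem~\ref{thm} applies. For the moduli take $g(z)=|z|$ on $\disc\setminus\{0\}$, and for the arguments take $g(z)=\arg z$ on $\disc\setminus[0,1)$. In each case $\nu_u(U)=\rho(u)$ for almost every $u$.

Let $V_N(\omega)$ be the measure of the set of $u\in I$ for which $[u,u+\omega/N]$ contains no level. Deleting $\epsilon N$ eigenvalues changes $V_N(\omega)$ by at most $\epsilon\omega$. By the circular law we may therefore keep only the eigenvalues in $K$, and let $K$ exhaust $U$ at the end. For $\mathcal B=[0,\omega]\times K$ and $C>0$ we have
\[
e^{-\Xi_u(h_+)}-e^{-C}\le\one\big(\Xi_u(\one_{\mathcal B})=0\big)\le e^{-\Xi_u(h_-)}\qquad\text{whenever}\quad0\le h_-\le C\one_{\mathcal B}\le h_+ .
\]
Applying Theorem~\ref{thm} to continuous $h_\pm$ that approximate $C\one_{\mathcal B}$, and letting $C\to\infty$, we obtain $V_N(\omega)\to\int_Ie^{-\omega\rho(u)}du$ in probability. A gap of length $d$ inside $I$ contributes $(d-\omega/N)_+$ to $V_N(\omega)$. Hence for fixed $\epsilon>0$
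\begin{equation}\label{eq:diff}
G_N(I,\omega+\epsilon)-O(1/N)\le\frac{V_N(\omega)-V_N(\omega+\epsilon)}{\epsilon}\le G_N(I,\omega)+O(1/N).
\end{equation}
So $G_N(I,\omega)$ converges to minus the derivative of the limit of $V_N(\omega)$, which is \eqref{eq:intro}.
\end{proof}

We now turn to the proofs of Lemmas~\ref{lem:reg}--\ref{lem:twin}, starting with two consequences of Fact~\ref{fact:1}(ii). For $\eta\ge N^{-1+\xi}$, the left (or right) singular vectors of $X-z$ with singular value at most $\eta$ have total squared weight $O(\eta)$ in each coordinate. In particular, eigenvectors have entries $\wO(N^{-1/2})$. Summing over dyadic $\eta$, we also get
\begin{equation}\label{eq:diag}
\big(|X-z|^{-1}\big)_{aa}+\big(|(X-z)^*|^{-1}\big)_{aa}\lesssim\log N+N^{-1+\xi}\|R(z)\|.
\end{equation}
We combine this with the following inequality, which comes from the singular value decomposition:
\begin{equation}\label{eq:cs}
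|\langle x,R(z)y\rangle|^2\le\big\langle x,|X-z|^{-1}x\big\rangle\,\big\langle y,|(X-z)^*|^{-1}y\big\rangle .
\end{equation}
Next, let $m_N:=N^{-1}\E\sum_j\delta_{\sigma_j}$, and let $\Theta_\ell$ be a smooth radial mollifier on the scale $\ell$. Then
\begin{equation}\label{eq:mean}
\|m_N*\Theta_\ell-1/\pi\|_{L^1(K')}\to0\qquad\text{for}\quad N^{-1/2-2\epsilon_0}\le\ell\le N^{-1/2}.
\end{equation}
Indeed, apply Fact~\ref{fact:2}(ii) to $f=\Theta_\ell*\big(\one_{K'}\operatorname{sgn}(m_N*\Theta_\ell-1/\pi)\big)$, for which $\|\Delta f\|_\infty\lesssim\ell^{-2}\le N^{1+c_0/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Call $\sigma_j$ isolated if it is simple and has no other eigenvalue within distance $4\varrho$. Let $m_N^\circ\le m_N$ be the part of $m_N$ that comes from non-isolated eigenvalues, and let $\ell=N^{-1/2}$. Since $\varrho/\ell\to0$, Fact~\ref{fact:2}(iii) shows that $m_N^\circ*\Theta_\ell(z)\to0$ for each $z\in K'$. By \eqref{eq:mean} these functions are uniformly integrable on $K'$. Hence $m_N^\circ(K)\to0$.

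Next, we show that for all but countably many $z\in K'$, uniformly,
\begin{equation}\label{eq:small}
\Prob\big(\|R(z)\|\ge N^{1+7\xi}\big)\lesssim N^{-6\xi}.
\end{equation}
We may assume that $X-z$ is almost surely invertible. Suppose that the event of Fact~\ref{fact:1} holds and $\|R(z)\|\ge N^{1+7\xi}$. The squared entries of the left singular vector for the smallest singular value are $O(N^{-1+\xi})$, so at least $cN^{1-\xi}$ of them exceed $1/(2N)$. For each such coordinate $a$, the $a$-th column $y$ of $R(z)$ satisfies $\|y\|\ge\|R(z)\|/\sqrt{2N}$. By \eqref{eq:diag}--\eqref{eq:cs} it also satisfies $\|y\|_\infty\lesssim N^{-1+\xi}\|R(z)\|$. Thus $\hat y:=y/\|y\|$ obeys
\[
\|\hat y\|_\infty\lesssim N^{-1/2+\xi},\qquad\quad\Big|\sum_bx_{ab}\hat y(b)-\sqrt Nz\,\hat y(a)\Big|=\frac{\sqrt N}{\|y\|}\le2N^{-7\xi}.
\]
The vector $\hat y$ spans the kernel of $X-z$ with the $a$-th row removed, so up to a phase it is independent of that row. Either the real or the imaginary part of $\sum_bx_{ab}\hat y(b)$ has conditional variance at least $1/2$. By the Berry--Esseen theorem, the two displayed bounds hold for a given $a$ with probability $O(N^{-7\xi})$. Markov's inequality for the number of such $a$ gives \eqref{eq:small}.

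Let $H(z):=\log^+(N^{-1-7\xi}\|R(z)\|)$. If $\|X\|\le3$, then $\|R(z)\|\le4^N/|\det(X-z)|$, so that $\|H\|_{L^2(K')}\lesssim N$. Together with \eqref{eq:small}, Fact~\ref{fact:2}(i), and the Cauchy--Schwarz inequality, this gives
\[
\E\Big[\one(\|X\|\le3)\int_{K'}H\,d^2z\Big]\lesssim N^{-5\xi}.
\]
Now let $\sigma_j\in K$ be isolated, with $\|R(z_0)\|>N^{1+8\xi}$ at some point where $|z_0-\sigma_j|=2\varrho$. In the disk $|z-\sigma_j|<4\varrho$ the function $\log^+\big(N^{-1-7\xi}\|(z-\sigma_j)R(z)\|/(4\varrho)\big)$ is subharmonic and at most $H$, and it exceeds $1$ at $z_0$. Hence the integral of $H$ over $|z-\sigma_j|\le3\varrho$ is at least $\pi\varrho^2$. These disks have bounded overlap. The expected number of such $j$ is therefore $O(\varrho^{-2}N^{-5\xi})=o(N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
The bound on the eigenvectors was noted above, and the bound on $\Pi_j=-\frac1{2\pi i}\oint R(z)\,dz$ follows from the definition of regularity. Let $A_j$ and $B_j$ be the averages of $|X-z|^{-1}$ and $|(X-z)^*|^{-1}$ over the circle $|z-\sigma_j|=2\varrho$. Their diagonal entries are $\wO(1)$ by \eqref{eq:diag}. Cauchy's formula for the holomorphic function $(z-\sigma_j)R(z)$, together with \eqref{eq:cs}, shows that on the smaller circle $|z-\sigma_j|=\varrho$
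\[
|\langle x,R(z)y\rangle|\le4\|A_j^{1/2}x\|\,\|B_j^{1/2}y\|,\qquad\text{i.e.}\qquad R(z)=A_j^{1/2}Z(z)B_j^{1/2}\quad\text{with}\quad\|Z(z)\|\le4 .
\]
On this circle the entries of $R(z)$ are thus $\wO(1)$, and $|\Tr(R(z)E)^k|\le(4\varepsilon_j)^k$ for $k\ge2$. Consequently
\[
\mathcal L(z):=\sum_{k\ge1}\frac{(-1)^{k-1}}k\Tr(R(z)E)^k
\]
is a single-valued logarithm of $\det(X+E-z)/\det(X-z)$ there. By the argument principle, $X+E$ has exactly one eigenvalue inside the circle, and it differs from $\sigma_j$ by
\[
\frac1{2\pi i}\oint z\mathcal L'(z)\,dz=-\frac1{2\pi i}\oint\mathcal L(z)\,dz .
\]
The term $k=1$ gives $\Tr\Pi_jE$. The term $k=2$ defines $Q_j(E):=\frac1{4\pi i}\oint\Tr(R(z)E)^2dz$, which has the stated properties. The remaining terms are $O(\varrho\varepsilon_j^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:llt}]
We label the separated tuple by $1,\dots,k$. In the real case $\bar r_j$ is an eigenvector for $\bar\sigma_j$, and $|\Im\sigma_j|\gtrsim1$. Hence Fact~\ref{fact:1}(iii) gives
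\begin{equation}\label{eq:orth}
\langle r_i,r_j\rangle=\delta_{ij}+\wO(N^{-\kappa}),\qquad\text{and in the real case}\qquad\langle\bar r_i,r_j\rangle=\wO(N^{-\kappa}),
\end{equation}
and the same holds for the $l_j$.

\emph{Step 1: Covariance.} We have
\[
\E'L_iL_j=\frac12\Re\sum_{a,b}\Big(M^i_{ab}\overline{M^j_{ab}}\;\E'|e_{ab}|^2+M^i_{ab}M^j_{ab}\,\E'e_{ab}^2\Big).
\]
Insert \eqref{eq:mom} and \eqref{eq:L}. The entrywise product of two eigenvectors has norm $\wO(N^{-1/2})$. By Fact~\ref{fact:1}(i), replacing $|x_{ab}|^2$ and $x_{ab}^2$ by their means therefore costs $\wO(qN^2\cdot N^{-1}\cdot N^{1/2})=\wO(nN^{-1/2})$. After this replacement the sums over $a$ and $b$ factorize, and \eqref{eq:orth} yields
\begin{equation}\label{eq:cov}
\E'L_iL_j=w_iw_j\big(\delta_{ij}+\wO(N^{-\kappa})\big).
\end{equation}

\emph{Step 2: Eigenvectors are not arithmetic.} For $\zeta\in\C$ let $\hat\chi(\zeta):=\E e^{i\Re(\zeta\chi)}$ and $\|\zeta\|_\chi:=(1-|\hat\chi(\zeta)|^2)^{1/2}$. Put $\delta:=N^{-10\kappa}$. We claim that with probability $1-o(1)$, for all separated $k$-tuples and all $y\in\C^k$ with $N^{-2\kappa}\le|y|\le N^{2\kappa}$,
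\begin{equation}\label{eq:nonres}
\text{at most $N/2$ coordinates $\zeta$ of the vector }\sqrt N\sum_jy_jr_j\text{ satisfy }\|\zeta\|_\chi\le\delta .
\end{equation}

If $\chi'$ is an independent copy of $\chi$, then $\|\zeta\|_\chi^2=\frac12\E|e^{i\Re(\zeta(\chi-\chi'))}-1|^2$. So $\|\cdot\|_\chi$ is even and subadditive, and $\|\zeta\|_\chi\le|\zeta|$. Also $\|\zeta\|_\chi\gtrsim|\zeta|$ for small real $\zeta$. Two points of $\mathcal R:=\{\zeta:\|\zeta\|_\chi\le2\delta\}$ on the same horizontal line are therefore at distance either $O(\delta)$ or at least a constant. It follows that a complex Gaussian with standard deviation at least $N^{-2\kappa}/2$ lies in $\mathcal R$ with probability $O(N^{-8\kappa})$.

Let $W$ be an $N\times k$ matrix of independent standard complex Gaussians, independent of $X$, and put $\epsilon_1:=N^{-1/4}$. Suppose that \eqref{eq:nonres} fails for some tuple and some $y$, and let $V:=\sqrt N(r_1,\dots,r_k)$. Since $\|V\|_\HS^2=kN$, with conditional probability at least $(e^{-4}\epsilon_1^2)^{kN}$ every entry of $W$ is within $\epsilon_1$ of the corresponding entry of $V$. Round $y$ and $\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ to points $y'$ and $\Sigma$ of grids with mesh $1/N$; there are $N^{O(k)}$ choices for $(y',\Sigma)$. By \eqref{eq:orth}, such a $W$ has the following properties:
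\begin{enumerate}
\item[(a)] its entries are at most $N^{1/10}$, $\|W^*W/N-1\|\le1/4$, and in the real case $\|W^TW/N\|\le1/4$;
\item[(b)] at least $N/2$ coordinates of $Wy'$ lie in $\mathcal R$;
\item[(c)] $\|XW-W\Sigma\|_\HS^2\le C\epsilon_1^2N$.
\end{enumerate}
We now bound the probability of (a)--(c) for fixed $(y',\Sigma)$. The coordinates of $Wy'$ are independent Gaussians, so (b) has probability at most $2^N(CN^{-8\kappa})^{N/2}$. Given $W$ satisfying (a), the rows $Y_a\in\C^k$ of $XW$ are independent, with characteristic function $\prod_b\hat\chi(N^{-1/2}(W\zeta)_b)$, $\zeta\in\C^k$. For $|\zeta|\le N^{1/3}$ all arguments of $\hat\chi$ are small, and by (a) the product is at most $e^{-c|\zeta|^2}$ in modulus. By Fourier inversion, for any $Y\in\C^k$,
\[
\E\big[e^{-|Y_a-Y|^2/\epsilon_1^2}\,\big|\,W\big]\lesssim\epsilon_1^{2k}\int_{\C^k}\big(e^{-c|\zeta|^2}+\one(|\zeta|>N^{1/3})\big)e^{-\epsilon_1^2|\zeta|^2/4}\,d\zeta\lesssim\epsilon_1^{2k}.
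\]
By Markov's inequality, (c) then has conditional probability at most $(C\epsilon_1^{2k})^N$. Comparing the lower and the upper bound, the powers of $\epsilon_1$ cancel, and \eqref{eq:nonres} fails with probability at most $N^{O(k)}(CN^{-4\kappa})^N$. This proves the claim.

\emph{Step 3: Fourier inversion.} Let $\Psi(\vartheta):=\E'\exp(i\sum_j\vartheta_jL_j)$ for $\vartheta\in\R^k$. Put $t_j:=|c_j|\vartheta_j$ and $M:=\sum_j\vartheta_jM^j$, so that $M_{ab}\lessapprox|t|$. For $|t|\le N^{-\kappa}$ we expand each of the $N^2$ factors of $\Psi$ to second order. By \eqref{eq:cov},
\[
\log\Psi(\vartheta)=-\tfrac12n|t|^2(1+o(1))+\wO(n|t|^3)=-\tfrac12n|t|^2(1+o(1)).
\]
For $N^{-\kappa}\le|t|\le N^\kappa$ we use instead
\[
|\Psi(\vartheta)|\le\prod_{a,b}\Big(1-q+q\Big|\hat\chi\Big(\frac{M_{ab}}{1-q}\Big)\Big|\Big)\le\exp\Big(-\frac q2\sum_{a,b}\Big\|\frac{M_{ab}}{1-q}\Big\|_\chi^2\Big).
\]
The $a$-th row of $M/(1-q)$ is $\sqrt N\sum_jy_j(a)r_j$, with $y_j(a):=\vartheta_jc_j\sqrt N\,\overline{l_j(a)}/(1-q)$. The average of $|y(a)|^2$ over $a$ is at least $|t|^2$, and $|y(a)|\lessapprox|t|$. Hence at least $N^{1-C\xi}$ rows satisfy $N^{-2\kappa}\le|y(a)|\le N^{2\kappa}$. By \eqref{eq:nonres} and $n\ge N^{1/20}$,
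\[
|\Psi(\vartheta)|\le\exp\big(-qN^{2-C\xi}\delta^2/4\big)\le\exp(-N^{1/50}).
\]
Since $w_j\vartheta_j=\sqrt n\,t_j$, the two regimes together show that for every fixed $C_2$
\begin{equation}\label{eq:fourier}
w_1\cdots w_k\int_{|\vartheta|\le C_2}\Big|\Psi(\vartheta)-e^{-\frac12\sum_jw_j^2\vartheta_j^2}\Big|\,d\vartheta\to0 .
\end{equation}
We conclude as in Stone's local limit theorem \cite{Stone}. The indicator of a box with sides of length at most $2$ lies between two integrable functions with Fourier support in $|\vartheta|\le C_2$, whose $L^1$ distance tends to zero as $C_2\to\infty$, uniformly in the box. By \eqref{eq:fourier}, the probability of such a box equals its Gaussian probability up to $o(1/(w_1\cdots w_k))$. This gives \eqref{eq:llt} for $|J_i|\le2$. Longer intervals are cut into pieces of length between $1$ and $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
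We have $\|F^f_\beta\|_{L^1}\le N^{-1}\sum_j|f(\sigma_j)|$ and $\|\rho^f\|_{L^1}\le\|f\|_{L^1}/\pi$. By linearity and the circular law, it suffices to treat the indicator $f$ of a small rectangle $I\times J$ in smooth local coordinates $(g,\tilde g)$. We work in this coordinate patch, which we may assume to lie in $K$. Let $\psi\in C_c^\infty(J)$ satisfy $0\le\psi\le1$ and be equal to one except near $\partial J$. For $u\in I$ define
\[
\mathcal S_u:=\{u\le g<u+N^{\beta-1}\psi(\tilde g)\},\qquad\quad H(u):=N^{-\beta}\#\{j:\sigma_j\in\mathcal S_u\}.
\]
The functions $F^f_\beta$ and $H\one_I$ differ only through the eigenvalues near the boundary of the rectangle, which form an arbitrarily small fraction. It is thus enough to prove that $H(u)\to\int\psi(\tilde g)\,d\nu_u$ in expected $L^1(I)$ norm. We will use that
\begin{equation}\label{eq:lens}
\int_I\one_{\mathcal S_u}(z)\,du\le N^{\beta-1},\qquad\quad\int_I|\one_{\mathcal S_u}(z)-\one_{\mathcal S_u}(z')|\,du\lesssim|z-z'| .
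\end{equation}

For the mean, take $\ell=N^{-1/2-2\epsilon_0}\ll N^{\beta-1}$. By \eqref{eq:lens} and \eqref{eq:mean},
\[
\int_I\Big|\E H(u)-\frac{|\mathcal S_u|}{\pi N^{\beta-1}}\Big|\,du\lesssim\ell N^{1-\beta}+\|m_N*\Theta_\ell-1/\pi\|_{L^1(K')}\to0,
\]
and $|\mathcal S_u|/(\pi N^{\beta-1})\to\int\psi(\tilde g)\,d\nu_u$ uniformly in $u$.

For the fluctuations, let $\widetilde H$ be $H$ computed for $\widetilde X$. All but $o(N)$ eigenvalues move by at most $N^{-2}$, so \eqref{eq:lens} gives $\E\|H-\widetilde H\|_{L^1(I)}\to0$. In our coordinates, fix a small smooth convex domain in $\{g<0\}$ whose boundary contains $\{0\}\times J$, and let $\Omega_u$ be its translate by $(u,0)$. Fact~\ref{fact:2}(iv) applies to both $\Omega_u$ and $\Omega_u\cup\mathcal S_u$, uniformly in $u$. Therefore
\[
\Var\,\widetilde H(u)\lesssim N^{1-1/110-2\beta}=N^{2\epsilon_0-1/110}\to0 .
\]
It follows that $\E\|H-\E H\|_{L^1(I)}\to0$, which completes the proof.
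\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Since $\beta>\alpha-1/2$, the error in \eqref{eq:first} is $o(N^\beta)$. Moving a level by this amount changes $F'^f_\beta$ by $o(1/N)$ in $L^1$. Since $\beta<\alpha/2$, we have $N^\beta\le w_j/\log N$ for all regular $j$. By the two reductions and the continuity of $f$, at a cost of $o(1)+O(T^{-2})$ we may replace $F'^f_\beta(u)$ by
\[
H(u):=N^{-\beta}\sum_{j\in\mathcal A(u)}f(\sigma_j)\,\one\big(0\le N(g(\sigma_j)-u)+L_j<N^\beta\big),
\]
and $\lambda^f(u)$ by the part $\lambda^f_T(u)$ of its sum with $j\in\mathcal A(u)$.

Lemma~\ref{lem:llt} with $k=1$ gives $\E'H=\lambda_T^f+o(1)\bar\lambda$. By the case $k=2$, the separated pairs contribute $o(1)\bar\lambda^2$ to $\Var'H$. By \eqref{eq:crowd}, each index $j$ is close to at most $2N^{3\kappa}$ indices. We bound the covariance of each such pair of indicators by the mean of the first one, which is $O(N^\beta/w_j)$. So the close pairs contribute $O(N^{3\kappa-\beta})\bar\lambda=o(1)\bar\lambda$. Altogether
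\[
\E'|H(u)-\lambda^f_T(u)|\le o(1)\big(\bar\lambda(u)+\bar\lambda(u)^{1/2}\big),
\]
uniformly in $u$. The function $\bar\lambda$ has bounded support and integral at most $2T$. We integrate over $u$, and let $N\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
It is enough to prove the statement for $X'$, and we take $\alpha=3/5$. The error in \eqref{eq:second} is then $o(1)$. Suppose that $i\neq j$ are matched and that $\sigma_i',\sigma_j'$ are twins for $X'$. Then $|\sigma_i-\sigma_j|\le2N^{-1/2+\kappa}$, and
\[
P:=L_i-L_j+N\Re\big[\gamma_iQ_i(E)-\gamma_jQ_j(E)\big]
\]
lies within $2N^{1/30}$ of a number determined by $X$. By \eqref{eq:crowd} there are at most $N^{1+3\kappa}$ pairs of regular indices at such a distance. We show that each of them satisfies
\begin{equation}\label{eq:anti}
\sup_{v\in\R}\Prob'\big(|P-v|\le2N^{1/30}\big)\lesssim N^{-1/200}.
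\end{equation}
Since $3\kappa<1/200$, the expected number of twins among the matched eigenvalues is then $o(N)$. Removing them, and the unmatched eigenvalues, proves the lemma.

We first show that the linear part of $P$ cannot be too small. Let $D:=\gamma_i\Pi_i-\gamma_j\Pi_j$. Since $\Pi_i\Pi_j=\Pi_j\Pi_i=0$,
\[
D^2+\gamma_jD=\gamma_i(\gamma_i+\gamma_j)\Pi_i .
\]
Here $|\gamma_i|$ is of order one and $\gamma_j=\gamma_i+o(1)$. So Fact~\ref{fact:1}(iii) gives $\|D\|^2\gtrsim N^{1/2-\xi}$. In the real case only the entrywise real part $(D+\overline D)/2$ enters $P$. The matrices $\overline{\Pi_i},\overline{\Pi_j}$ are the spectral projections at $\bar\sigma_i,\bar\sigma_j$. Therefore $(X-\bar\sigma_i)(X-\bar\sigma_j)(D+\overline D)$ is again of the form $\gamma_i'\Pi_i-\gamma_j'\Pi_j$, with $|\gamma_i'|$ of order one and $\gamma_j'=\gamma_i'+o(1)$. As $\|X\|\le3$, the same lower bound holds for $\|D+\overline D\|^2$.

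Writing $\mu=(a,b)$ for a position in the matrix, we have
\[
P=\Re\sum_\mu m_\mu e_\mu+\Re\sum_{\mu,\mu'}t_{\mu\mu'}e_\mu e_{\mu'},\qquad\quad m_\mu\lessapprox1,\qquad t_{\mu\mu'}\lessapprox N^{-1/2},
\]
where $m_\mu=\sqrt ND_{ba}$ in the complex case and $m_\mu=\sqrt N\,\Re D_{ba}$ in the real case. By the bound just proved,
\begin{equation}\label{eq:S}
S^2:=q\sum_\mu|m_\mu|^2\gtrsim qN^{3/2-\xi}=N^{1/10-\xi}.
\end{equation}
The fresh copy of an entry alone gives $\Var'\Re(m_\mu e_\mu)\ge q|m_\mu|^2/2$, so the linear part of $P$ has variance at least $S^2/2$.

The terms with $\mu=\mu'$ have total variance $\wO(n/N)$. Hence their sum is within $1$ of its conditional mean, except with probability $\wO(N^{-2/5})$. Let $P_0$ be $P$ without these terms. As in \cite{MOO}, we replace the $e_\mu$ one at a time by Gaussians whose real and imaginary parts have the same covariance. In the variable $e_\mu$, the polynomial $P_0$ equals $\Re(Z_\mu e_\mu)$ plus a constant, where
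\[
Z_\mu=m_\mu+\sum_{\mu'\ne\mu}(t_{\mu\mu'}+t_{\mu'\mu})e_{\mu'},\qquad\quad\E'|Z_\mu-m_\mu|^4\lessapprox(n/N)^2
\]
at every stage of the replacement. Let $\ell:=SN^{-1/100}$, which is much larger than $N^{1/30}$ by \eqref{eq:S}. Take a test function that equals one on $[v-\ell,v+\ell]$, vanishes outside $[v-2\ell,v+2\ell]$, and has third derivative $O(\ell^{-3})$. By Taylor's formula, the replacement changes its expectation by
\[
\wO\Big(\ell^{-3}q\sum_\mu\E'|Z_\mu|^3\Big)=\wO\Big(\frac{S^2+n(n/N)^{3/2}}{\ell^3}\Big)=\wO\Big(\frac{N^{3/100}}S\Big)=\wO(N^{-1/50}).
\]
After the replacement, $P_0$ is a Gaussian polynomial of degree at most two. Its linear and quadratic parts are orthogonal, so its variance is at least $S^2/2$. By the Carbery--Wright inequality \cite{CW}, it lies in an interval of length $4\ell$ with probability $O((\ell/S)^{1/2})=O(N^{-1/200})$. This proves \eqref{eq:anti}.
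\end{proof}

It remains to treat the directions near the real axis for real matrices.

\subsection{The crossover in the real case}

We prove Corollary~\ref{cor:real} by applying Theorem~\ref{thm} with $U=\{z\in\disc:\Im z>0\}$ and $g(z)=\Re z$. The condition on conjugate pairs is then void, and $\nu_u$ is $dy/\pi$ on $0<y<\sqrt{1-u^2}$. By the circular law, all but $o(N)$ eigenvalues come in pairs $x\pm iy$ with $x+iy\in U$. For $\theta=s/N$ such a pair gives two levels $p_\pm$ with
\[
N(p_\pm-u)=N(x-u)\pm sy+O(1/N).
\]
The error term changes the quantity $V_N(\omega)$ from the proof of Corollary~\ref{cor} by $O(1/N)$. Neglecting it, a pair has a level in $[u,u+\omega/N]$ exactly when $(N(x-u),x+iy)$ belongs to
\[
\mathcal B:=\big\{(v,z):\ v+s\Im z\in[0,\omega]\ \text{ or }\ v-s\Im z\in[0,\omega]\big\}.
\]
For fixed $z$ with $\Im z=y$, the section of $\mathcal B$ has length $\omega+\min\{\omega,2|s|y\}$. So $\mathcal B$ has measure $\mathcal V(\omega,u)$ under $dv\otimes\nu_u$. The argument of Corollary~\ref{cor}, applied to $\mathcal B\cap(\R\times K)$, gives $V_N(\omega)\to\int_Ie^{-\mathcal V(\omega,u)}du$ in probability. This limit is continuously differentiable in $\omega>0$, and \eqref{eq:cross} follows from \eqref{eq:diff}. \qed

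\begin{thebibliography}{10}

\bibitem{ABO}
G.~Akemann, S.-S.~Byun, and S.~Oh.
\newblock Dissipative spectral form factor of the complex elliptic Ginibre ensemble across various non-Hermiticity regimes.
\newblock arXiv:2605.28319, 2026.

\bibitem{AEK}
J.~Alt, L.~Erd\H{o}s, and T.~Kr\"uger.
\newblock Local inhomogeneous circular law.
\newblock {\em Ann. Appl. Probab.}, 28:148--203, 2018.

\bibitem{BLZ}
C.~Bordenave, G.~Lugosi, and N.~Zhivotovskiy.
\newblock Noise sensitivity of the top eigenvector of a Wigner matrix.
\newblock {\em Probab. Theory Related Fields}, 177, 2020.

\bibitem{BL}
T.~Bothner and A.~Little.
\newblock The complex elliptic Ginibre ensemble at weak non-Hermiticity: bulk spacing distributions.
\newblock arXiv:2212.00525, 2022.

\bibitem{BD}
P.~Bourgade and G.~Dubach.
\newblock The distribution of overlaps between eigenvectors of Ginibre matrices.
\newblock {\em Probab. Theory Related Fields}, 177, 2020.

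\bibitem{CW}
A.~Carbery and J.~Wright.
\newblock Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.
\newblock {\em Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{CEHS}
G.~Cipolloni, L.~Erd\H{o}s, J.~Henheik, and D.~Schr\"oder.
\newblock Optimal lower bound on eigenvector overlaps for non-Hermitian ensembles.
\newblock {\em J. Funct. Anal.}, 287, 2024.

\bibitem{CEK}
G.~Cipolloni, L.~Erd\H{o}s, and O.~Kolupaiev.
\newblock The eigenvalues of i.i.d. matrices are hyperuniform.
\newblock arXiv:2602.17628, 2026.

\bibitem{CEK2}
G.~Cipolloni, L.~Erd\H{o}s, and O.~Kolupaiev.
\newblock Perimeter law for eigenvalues of complex i.i.d. matrices.
\newblock arXiv:2612.33225, 2026.

\bibitem{CESr}
G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder.
\newblock Fluctuation around the circular law for random matrices with real entries.
\newblock {\em Electron. J. Probab.}, 26:1--61, 2021.

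\bibitem{CESc}
G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder.
\newblock Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices.
\newblock {\em Comm. Pure Appl. Math.}, 76:946--1034, 2023.

\bibitem{CEXext}
G.~Cipolloni, L.~Erd\H{o}s, and Y.~Xu.
\newblock Universality of extremal eigenvalues of large random matrices.
\newblock arXiv:2312.08325, 2023.

\bibitem{CEX}
G.~Cipolloni, L.~Erd\H{o}s, and Y.~Xu.
\newblock Optimal decay of eigenvector overlap for non-Hermitian random matrices.
\newblock arXiv:2411.16572, 2024.

\bibitem{CG}
G.~Cipolloni and N.~Grometto.
\newblock The dissipative spectral form factor for i.i.d. matrices.
\newblock {\em J. Stat. Phys.}, 191, 2024. arXiv:2306.16262.

\bibitem{Dobrushin}
R.~L.~Dobrushin.
\newblock On the Poisson law for the distribution of particles in space.
\newblock {\em Ukrain. Mat. Zh.}, 8:127--134, 1956.

\bibitem{DY}
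S.~Dubova and K.~Yang.
\newblock Bulk universality for complex eigenvalues of real non-symmetric random matrices with i.i.d. entries.
\newblock arXiv:2402.10197, 2024.

\bibitem{EY}
L.~Erd\H{o}s and H.-T.~Yau.
\newblock {\em A Dynamical Approach to Random Matrix Theory}.
\newblock American Mathematical Society, 2017.

\bibitem{GSV}
A.~M.~Garc\'ia-Garc\'ia, L.~S\'a, and J.~J.~M.~Verbaarschot.
\newblock Universality and its limits in non-Hermitian many-body quantum chaos using the Sachdev-Ye-Kitaev model.
\newblock {\em Phys. Rev. D}, 107:066007, 2023.

\bibitem{GHS}
R.~Grobe, F.~Haake, and H.-J.~Sommers.
\newblock Quantum distinction of regular and chaotic dissipative motion.
\newblock {\em Phys. Rev. Lett.}, 61:1899, 1988.

\bibitem{Kostlan}
E.~Kostlan.
\newblock On the spectra of Gaussian matrices.
\newblock {\em Linear Algebra Appl.}, 162--164:385--388, 1992.

\bibitem{LPC}
J.~Li, T.~Prosen, and A.~Chan.
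\newblock Spectral statistics of non-Hermitian matrices and dissipative quantum chaos.
\newblock {\em Phys. Rev. Lett.}, 127:170602, 2021.

\bibitem{LO}
K.~Luh and S.~O'Rourke.
\newblock Eigenvectors and controllability of non-Hermitian random matrices and directed graphs.
\newblock {\em Electron. J. Probab.}, 26, 2021.

\bibitem{MO}
A.~Maltsev and M.~Osman.
\newblock Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries.
\newblock arXiv:2310.11429, 2023.

\bibitem{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
\newblock Noise stability of functions with low influences: invariance and optimality.
\newblock {\em Ann. of Math.}, 171:295--341, 2010.

\bibitem{Osman}
M.~Osman.
\newblock Bulk universality for real matrices with independent and identically distributed entries.
\newblock arXiv:2402.04071, 2024.

\bibitem{RV}
M.~Rudelson and R.~Vershynin.
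\newblock The Littlewood--Offord problem and invertibility of random matrices.
\newblock {\em Adv. Math.}, 218:600--633, 2008.

\bibitem{Stone}
C.~Stone.
\newblock A local limit theorem for nonlattice multi-dimensional distribution functions.
\newblock {\em Ann. Math. Statist.}, 36:546--551, 1965.

\bibitem{TV08}
T.~Tao and V.~Vu.
\newblock Random matrices: the circular law.
\newblock {\em Commun. Contemp. Math.}, 10:261--307, 2008.

\bibitem{TV15}
T.~Tao and V.~Vu.
\newblock Random matrices: universality of local spectral statistics of non-Hermitian matrices.
\newblock {\em Ann. Probab.}, 43:782--874, 2015.

\end{thebibliography}

\end{document}
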